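# Normalized Iterative Hard Thresholding: Short Proofs of Stability and Recovery

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blumensath and Davies showed that normalized Iterative Hard Thresholding converges to a local minimum, and that it recovers nearly sparse signals under a restricted isometry condition of order $2K$. The obstacle in the recovery proof is that two consecutive errors involve up to $3K$ coordinates. We remove it with one polarization identity, in which the two errors exchange their entries on the target support. The resulting proof needs no estimates for submatrices and no partition of the signal's tail into blocks. It also halves the contraction factor, so that all three assertions of the recovery theorem follow from a single bound, with smaller constants. A separate short argument proves the convergence theorem without its rank assumptions.

*Index Terms*—Compressed sensing, iterative hard thresholding, polarization identity, restricted isometry property.

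## I. INTRODUCTION

MANY signals can be reconstructed from few linear measurements because they have few significant coefficients. Suppose that we know a nonzero matrix $\mathbf\Phi\in\mathbb R^{M\times N}$ and observe

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e, \tag{1}$$

where the signal $\mathbf x$ and the noise $\mathbf e$ are unknown. Fix $1\le K\le N$, and call a vector $K$-sparse if it has at most $K$ nonzero entries. A natural way to estimate $\mathbf x$ is to

$$\text{minimize } f(\mathbf z)=\|\mathbf y-\mathbf\Phi\mathbf z\|^2\quad\text{over $K$-sparse }\mathbf z. \tag{2}$$

Throughout, unmarked norms are Euclidean.

Problem (2) is hard in general. If $\mathbf\Phi$ nearly preserves the lengths of sparse vectors, however, good estimates can be computed by convex optimization [2], by CoSaMP [3], or by Iterative Hard Thresholding [4]. In [1], Blumensath and Davies gave the last method an adaptive step size, which removes its sensitivity to the scale of $\mathbf\Phi$. They proved a convergence theorem and a recovery theorem for this normalized algorithm.

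Our main purpose is to simplify the proof of the recovery theorem. We keep the opening step of Foucart's short analysis [5] and replace the estimates that follow it. We also treat the convergence theorem, so that both guarantees of [1] are covered. No result from the literature is assumed in either proof.

## II. NORMALIZED ITERATIVE HARD THRESHOLDING

Let $H_K(\mathbf a)$ keep $K$ entries of $\mathbf a$ of largest magnitude and set the rest to zero, with ties broken arbitrarily. It is a nearest $K$-sparse vector to $\mathbf a$. We write $\mathbf a_\Gamma$ for $\mathbf a$ with its entries outside $\Gamma$ set to zero.

Fix $0<c<1$ and $\kappa>1/(1-c)$, and start from $\mathbf x^0=\mathbf 0$. At iteration $n$, put $\mathbf g^n=\mathbf\Phi^T(\mathbf y-\mathbf\Phi\mathbf x^n)$. Let $\Gamma^n$ be the support of $\mathbf x^n$, or that of $H_K(\mathbf\Phi^T\mathbf y)$ if $\mathbf x^n=\mathbf 0$. The algorithm of [1] forms the trial step and proposal

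$$\mu=\frac{\|\mathbf g^n_{\Gamma^n}\|^2}{\|\mathbf\Phi\mathbf g^n_{\Gamma^n}\|^2},\qquad \tilde{\mathbf x}=H_K(\mathbf x^n+\mu\mathbf g^n). \tag{3}$$

This proposal is accepted if its support is $\Gamma^n$. Otherwise, the algorithm tests whether

$$\mu\|\mathbf\Phi(\tilde{\mathbf x}-\mathbf x^n)\|^2\le(1-c)\|\tilde{\mathbf x}-\mathbf x^n\|^2. \tag{4}$$

While (4) fails, it divides $\mu$ by $\kappa(1-c)$ and recomputes $\tilde{\mathbf x}$. The accepted step and proposal are $\mu^n$ and $\mathbf x^{n+1}$.

Since $\|\mathbf g^n_{\Gamma^n}\|^2=\langle\mathbf\Phi\mathbf g^n_{\Gamma^n},\mathbf y-\mathbf\Phi\mathbf x^n\rangle$, the quotient in (3) is defined unless $\mathbf g^n_{\Gamma^n}=\mathbf 0$. That case is left unspecified in [1]. To define every iterate, we then use the trial step $1/\|\boldsymbol\phi\|^2$, where $\boldsymbol\phi$ is any nonzero column of $\mathbf\Phi$.

### A. Conditions on $\mathbf\Phi$

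Let $\alpha=\alpha_{2K}\ge0$ and $\beta=\beta_{2K}$ be the best constants for which

$$\alpha\|\mathbf w\|\le\|\mathbf\Phi\mathbf w\|\le\beta\|\mathbf w\|\quad\text{for all $2K$-sparse }\mathbf w. \tag{5}$$

Set $\kappa_*=1$ if the algorithm never shrinks a trial step, and $\kappa_*=\kappa$ otherwise. When $\alpha>0$, define

$$\gamma=\max\left\{1-\frac{\alpha^2}{\kappa_*\beta^2},\ \frac{\beta^2}{\alpha^2}-1\right\}. \tag{6}$$

For $\kappa_*=1$ the maximum equals its second entry, so in both cases $\gamma$ is the constant $\gamma_{2K}$ of [1].

### B. Convergence

The first guarantee of [1] concerns stability.

*Theorem 1 ([1]):* Suppose that $\mathbf\Phi$ has rank $M$ and that any $K$ of its columns are linearly independent. Then $\mathbf x^n$ converges to a local minimum of (2).

### C. Signal Recovery Guarantee

The second guarantee bounds the error for arbitrary $\mathbf x$ and $\mathbf e$. Put $\mathbf x^K=H_K(\mathbf x)$, where, as in [1], this superscript does not denote an iteration. Let

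$$\tilde\epsilon_K=\|\mathbf x-\mathbf x^K\|+\frac{\|\mathbf x-\mathbf x^K\|_1}{\sqrt K}+\frac{\|\mathbf e\|}{\beta}. \tag{7}$$

When $\tilde\epsilon_K>0$, let $n^\star=\max\{0,\lceil\log_2(\|\mathbf x^K\|/\tilde\epsilon_K)\rceil\}$.

*Theorem 2 ([1]):* Suppose that $\alpha>0$.

1. If $\gamma<1/8$, then $\|\mathbf x-\mathbf x^n\|\le2^{-n}\|\mathbf x^K\|+8\tilde\epsilon_K$ for every $n$.
2. If $\gamma<1/8$, then $\|\mathbf x-\mathbf x^{n^\star}\|\le9\tilde\epsilon_K$.
3. If $\gamma<1/4$, then $\|\mathbf x-\mathbf x^{n^\star}\|\le C\tilde\epsilon_K$ for a finite constant $C=C(\gamma)$.

The constant in [1] diverges as $\gamma\to1/4$. The proof there contracts the error by $4\gamma$ per iteration, so for $\gamma>1/8$ it gives the third assertion only with an enlarged $n^\star$. We prove that assertion with $n^\star$ unchanged.

### D. Discussion on Earlier Proofs

The simplest recovery argument that we know, and the closest to ours, is Foucart's [5] for the unit step. It expands the nearest-point property of $H_K$, which reduces the problem to bounding

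$$\langle\mathbf v,(\mathbf I-\mu\mathbf\Phi^T\mathbf\Phi)\mathbf u\rangle \tag{8}$$

for consecutive errors $\mathbf u$ and $\mathbf v$. A hypothesis of order $3K$ controls (8) directly, and sharper results under such a hypothesis are known [6]. To work from (5) alone, as Theorem 2 requires, this route needs three estimates:

- a norm bound for the $2K\times2K$ principal submatrices of $\mathbf I-\mu\mathbf\Phi^T\mathbf\Phi$;
- a splitting of (8) into terms covered by that bound, followed by their recombination;
- a bound on $\mathbf\Phi(\mathbf x-\mathbf x^K)$, usually obtained by summing over sorted blocks of coordinates.

The splitting costs a factor of two, as reflected in the conditions $\delta_{3K}<1/2$ and $\delta_{2K}<1/4$ of [5] on the symmetric isometry constants. A finer splitting reduces the loss to $\sqrt3$ [7]; see also [8].

Garg and Khandekar [9] and Blumensath [10] track the cost $f$ instead. They work at order $2K$, but require $\mu\le1/\beta^2$, whereas the trial step is at least $1/\beta^2$. Their argument can be adapted to the line search. Even without noise, however, its contraction factor is $\sqrt{1/(\mu\alpha^2)-1}$. This can exceed $1/2$ when $1/5<\gamma<1/4$, so it does not give all of Theorem 2.

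For convergence, [1] argues entry by entry about the ways in which the support can change. Beck and Eldar [11] treat a fixed step when any $K$ columns are independent. Cartis and Thompson [12] treat the normalized algorithm when any $2K$ columns are independent.

## III. A SIMPLIFIED ANALYSIS

### A. Bounds on $\mu$

We begin by deriving the step-size bounds of [1]. Every trial step equals $\|\mathbf w\|^2/\|\mathbf\Phi\mathbf w\|^2$ for a $K$-sparse $\mathbf w$, so it lies between $1/\beta^2$ and $1/\alpha^2$, with $1/0=\infty$. By (5), the test (4) can fail only if $\mu>(1-c)/\beta^2$. The line search therefore terminates, and every shrunken step exceeds $1/(\kappa\beta^2)$. Hence

$$\frac1{\kappa_*\beta^2}\le\mu^n\le\frac1{\alpha^2}. \tag{9}$$

The recovery proof uses nothing else about the line search.

### B. Theoretic Properties of the Algorithm

The following result contains Theorem 1. It is proved in Appendix A.

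*Theorem 3:* For every nonzero $\mathbf\Phi$ and every $\mathbf y$, the iterates converge to a local minimum $\bar{\mathbf x}$ of (2). Moreover, $\|\mathbf x^n-\bar{\mathbf x}\|=O(\rho^n)$ for some $\rho<1$.

Our recovery result is proved in Appendix B, which is independent of Appendix A.

*Theorem 4:* If $\alpha>0$ and $\gamma<1/2$, then for all $\mathbf x$, $\mathbf e$ and $n\ge0$,

$$\|\mathbf x-\mathbf x^n\|\le(2\gamma)^n\|\mathbf x^K\|+\frac{3}{1-2\gamma}\,\tilde\epsilon_K. \tag{10}$$

For $\gamma\le1/4$, the right-hand side is at most $2^{-n}\|\mathbf x^K\|+6\tilde\epsilon_K$, and hence at most $7\tilde\epsilon_K$ for every $n\ge n^\star$. This gives all three assertions of Theorem 2, with $C=7$.

### C. Discussion on the Proofs

At either end of the interval (9), the quadratic form of $\mathbf I-\mu\mathbf\Phi^T\mathbf\Phi$ has a single sign on $2K$-sparse vectors. The two entries in (6) bound its size at these two ends. Polarization expresses (8) through four values of this form. Two can be dropped because of their sign, and the other two are bounded by (5).

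This one computation replaces the first two estimates listed in Section II-D, and it loses no constant factor. The identity is classical, but we have not seen it used to obtain Lemma 5 below.

The third estimate is essentially due to Needell and Tropp [3, Prop. 3.5]. We prove it by thresholding one dual vector, which makes the block summation unnecessary. Splitting a vector into its largest entries and a uniformly small remainder is a familiar device in interpolation between $\ell_1$ and $\ell_2$; compare [13].

In Appendix A, the sufficient decrease of the cost comes from [1] and [12]. We combine it with an error bound and the finiteness of the set of candidate limiting costs, following the pattern of Luo and Tseng [14]. A general theory of this kind, covering sparsity constraints, is given in [15].

## IV. CONCLUSION

The recovery guarantee for normalized Iterative Hard Thresholding follows from the nearest-point property of thresholding, one polarization identity, and a short duality estimate. The proof doubles the admissible range of $\gamma_{2K}$ and lowers the error constants. Convergence to a local minimum needs no rank condition.

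## APPENDIX A
## PROOF OF THEOREM 3

Let $\sigma$ be the smallest nonzero singular value occurring among the column submatrices $\mathbf\Phi_\Gamma$ with $|\Gamma|\le K$. The vector $\mathbf w$ that defines a trial step lies in the row space of such a submatrix. Together with (9), this gives $1/(\kappa\beta^2)\le\mu^n\le1/\sigma^2$.

*Decrease of the cost.* Write $f_n=f(\mathbf x^n)$ and $\mathbf d=\mathbf x^{n+1}-\mathbf x^n$, and drop the index $n$ from $\mu$, $\mathbf g$ and $\Gamma$. The $K$-sparse vector $\mathbf x^n+\mu\mathbf g_\Gamma$ is no closer to $\mathbf x^n+\mu\mathbf g$ than $\mathbf x^{n+1}$ is. Thus $\|\mathbf d-\mu\mathbf g\|^2\le\mu^2(\|\mathbf g\|^2-\|\mathbf g_\Gamma\|^2)$, and so

$$f_n-f_{n+1}=2\langle\mathbf d,\mathbf g\rangle-\|\mathbf\Phi\mathbf d\|^2\ge\mu\|\mathbf g_\Gamma\|^2+\left[\frac{\|\mathbf d\|^2}{\mu}-\|\mathbf\Phi\mathbf d\|^2\right].$$

If (4) holds, the bracket is at least $c\|\mathbf d\|^2/\mu$. Otherwise the first proposal was accepted with support $\Gamma$. Then $\mathbf d=\mu\mathbf g_\Gamma$, the bracket vanishes by (3), and the first term equals $\|\mathbf d\|^2/\mu$. In both cases,

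$$f_n-f_{n+1}\ge\max\left\{\frac{\|\mathbf g_\Gamma\|^2}{\kappa\beta^2},\ c\sigma^2\|\mathbf d\|^2\right\}. \tag{11}$$

*Convergence.* Let $m_n$ be the minimum of $f$ over vectors supported in $\Gamma$. Then $f_n-m_n$ is the squared length of the projection of $\mathbf y-\mathbf\Phi\mathbf x^n$ onto the range of $\mathbf\Phi_\Gamma$. Hence $\|\mathbf g_\Gamma\|^2\ge\sigma^2(f_n-m_n)$, and

$$f_n-f_{n+1}\ge\theta(f_n-m_n)\ge0,\qquad\theta=\frac{\sigma^2}{\kappa\beta^2}\in(0,1). \tag{12}$$

It follows that $f_n$ decreases to a limit $f_\infty$ and that $m_n\to f_\infty$. There are finitely many supports, so $m_n=f_\infty$ for all large $n$. From then on, (12) gives $f_{n+1}-f_\infty\le(1-\theta)(f_n-f_\infty)$.

By (11), $c\sigma^2\|\mathbf x^{n+1}-\mathbf x^n\|^2\le f_n-f_\infty$. The increments therefore decay geometrically, and $\mathbf x^n$ converges to a $K$-sparse vector $\bar{\mathbf x}$ at the claimed rate, with $\rho=\sqrt{1-\theta}$.

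*Local minimality.* Let $\bar{\mathbf g}=\mathbf\Phi^T(\mathbf y-\mathbf\Phi\bar{\mathbf x})$, and take a subsequence along which $\mu^n\to\bar\mu>0$. Passing to the limit in the nearest-point property shows that $\bar{\mathbf x}$ is a nearest $K$-sparse vector to $\bar{\mathbf x}+\bar\mu\bar{\mathbf g}$.

Any $K$-sparse $\mathbf z$ close enough to $\bar{\mathbf x}$ has a support $S$ containing that of $\bar{\mathbf x}$. We must have $\bar{\mathbf g}_S=\mathbf 0$, since otherwise $\bar{\mathbf x}+\bar\mu\bar{\mathbf g}_S$ would be a nearer $K$-sparse vector. Hence $f(\mathbf z)=f(\bar{\mathbf x})+\|\mathbf\Phi(\mathbf z-\bar{\mathbf x})\|^2\ge f(\bar{\mathbf x})$. ∎

## APPENDIX B
## PROOF OF THEOREM 4

We first bound (8).

*Lemma 5:* Let $|\Lambda|\le K$, and let $\mathbf u$ and $\mathbf v$ each have at most $K$ nonzero entries outside $\Lambda$. For every $\mu$ in the interval (9),

$$|\langle\mathbf v,(\mathbf I-\mu\mathbf\Phi^T\mathbf\Phi)\mathbf u\rangle|\le\gamma\|\mathbf u\|\|\mathbf v\|.$$

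*Proof:* We may assume that $\|\mathbf u\|=\|\mathbf v\|=1$. The left-hand side is convex in $\mu$, so only the endpoints matter. It thus suffices to show that $|\langle\mathbf v,\mathbf E\mathbf u\rangle|\le\gamma$ for

$$\mathbf E=\mathbf I-\frac{\mathbf\Phi^T\mathbf\Phi}{\kappa_*\beta^2}\qquad\text{and}\qquad\mathbf E=\frac{\mathbf\Phi^T\mathbf\Phi}{\alpha^2}-\mathbf I.$$

For either matrix, (5) and (6) show that $q(\mathbf w)=\langle\mathbf w,\mathbf E\mathbf w\rangle$ satisfies $0\le q(\mathbf w)\le\gamma\|\mathbf w\|^2$ whenever $\mathbf w$ is $2K$-sparse.

Let $\mathbf u_1,\mathbf v_1$ be the parts of $\mathbf u,\mathbf v$ on $\Lambda$, and let $\mathbf u_2,\mathbf v_2$ be the parts outside $\Lambda$. All four are $K$-sparse, so

$$\begin{aligned}
2\langle\mathbf v,\mathbf E\mathbf u\rangle
&=q(\mathbf u_1+\mathbf v_2)+q(\mathbf v_1+\mathbf u_2)-q(\mathbf u_1-\mathbf v_1)-q(\mathbf u_2-\mathbf v_2)\\
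&\le\gamma\left(\|\mathbf u_1+\mathbf v_2\|^2+\|\mathbf v_1+\mathbf u_2\|^2\right)=2\gamma.
\end{aligned}$$

The last equality holds because the two vectors in each sum have disjoint supports. Replacing $\mathbf v$ by $-\mathbf v$ gives the other sign. ∎

Next we bound the part of the observation that $\mathbf x^K$ does not explain.

*Lemma 6:* The vector $\mathbf r=\mathbf y-\mathbf\Phi\mathbf x^K$ satisfies $\|\mathbf r\|\le\beta\tilde\epsilon_K$.

*Proof:* Let $\mathbf p=H_K(\mathbf\Phi^T\mathbf r)$. From $\|\mathbf p\|^2=\langle\mathbf\Phi\mathbf p,\mathbf r\rangle$ and (5), we get $\|\mathbf p\|\le\beta\|\mathbf r\|$. Each entry discarded by $H_K$ has magnitude at most $\|\mathbf p\|/\sqrt K$. With $\mathbf t=\mathbf x-\mathbf x^K$, we have $\mathbf r=\mathbf\Phi\mathbf t+\mathbf e$, and therefore

$$\begin{aligned}
\|\mathbf r\|^2&=\langle\mathbf p,\mathbf t\rangle+\langle\mathbf\Phi^T\mathbf r-\mathbf p,\mathbf t\rangle+\langle\mathbf r,\mathbf e\rangle\\
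&\le\|\mathbf p\|\left(\|\mathbf t\|+\frac{\|\mathbf t\|_1}{\sqrt K}\right)+\|\mathbf r\|\|\mathbf e\|\le\beta\tilde\epsilon_K\|\mathbf r\|.\qquad\blacksquare
\end{aligned}$$

To prove the theorem, put $\mathbf u=\mathbf x^n-\mathbf x^K$, $\mathbf v=\mathbf x^{n+1}-\mathbf x^K$ and

$$\mathbf b=\mathbf x^n+\mu^n\mathbf g^n-\mathbf x^K=(\mathbf I-\mu^n\mathbf\Phi^T\mathbf\Phi)\mathbf u+\mu^n\mathbf\Phi^T\mathbf r.$$

Since $\mathbf x^{n+1}$ is a nearest $K$-sparse vector to $\mathbf x^K+\mathbf b$, we have $\|\mathbf v-\mathbf b\|\le\|\mathbf b\|$. Expand the square, as in [5]. Lemma 5 with $\Lambda=\operatorname{supp}(\mathbf x^K)$, together with $\|\mathbf\Phi\mathbf v\|\le\beta\|\mathbf v\|$, gives

$$\|\mathbf v\|^2\le2\langle\mathbf v,\mathbf b\rangle\le2\|\mathbf v\|\left(\gamma\|\mathbf u\|+\mu^n\beta\|\mathbf r\|\right).$$

By Lemma 6 and $\mu^n\beta^2\le\beta^2/\alpha^2\le1+\gamma$,

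$$\|\mathbf x^{n+1}-\mathbf x^K\|\le2\gamma\|\mathbf x^n-\mathbf x^K\|+2(1+\gamma)\tilde\epsilon_K.$$

Iterating from $\mathbf x^0=\mathbf 0$ and adding $\|\mathbf x-\mathbf x^K\|\le\tilde\epsilon_K$, we obtain

$$\|\mathbf x-\mathbf x^n\|\le(2\gamma)^n\|\mathbf x^K\|+\left(1+\frac{2(1+\gamma)}{1-2\gamma}\right)\tilde\epsilon_K,$$

which is (10). ∎
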